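# On Almost-Everywhere and Uniform Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost-everywhere stability was introduced because many algorithms are not uniformly stable. We show that its strong forms can be turned back into uniform stability. Suppose that a symmetric algorithm with loss in $[0,1]$ is $(\beta,\delta)$ strongly CV stable under a distribution $P$. Then for every positive $\gamma\ge 8\beta$ there is a uniformly $\gamma$-stable algorithm, depending on $P$, which has exactly the same loss at a random test point with probability at least $1-96\delta/\gamma$. The bound does not involve the sample size and is sharp up to a constant. It follows from a dimension-free Lipschitz truncation theorem for product spaces. The same theorem characterizes all symmetric algorithms with bounded loss that are close to uniformly stable ones. We apply it to empirical risk minimization with the 0–1 loss and to differential privacy on countable spaces.

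## 1 Introduction

The starting point of this paper is the work of Rakhlin, Mukherjee and Poggio [19]. Bousquet and Elisseeff [4] had derived generalization from *uniform* stability, and Kutin and Niyogi [12] had relaxed this condition by allowing a bad set of samples. The authors of [19] observed that the known extension of McDiarmid's inequality needs a bad set of measure $o(n^{-3/2})$, while the majority function obstructs concentration only at $n^{-1/2}$. They also introduced *strong CV stability*, in which a single good event covers all coordinates, and showed that it can be used where concentration is unavailable.

Behind both observations lies the question of how much generality a bad set provides. We show that when one good event covers all coordinates, a bad set of measure $\delta$ can be exchanged for a worst-case Lipschitz constant $\gamma$ by changing the function with probability $O(\delta/\gamma)$ (Theorem 2.2). Hence a strongly CV stable algorithm with bounded loss is close to a uniformly stable one, however slowly $\beta$ and $\delta$ tend to zero (Theorem 3.1). For arbitrary symmetric algorithms with bounded loss we obtain a necessary and sufficient condition (Theorem 3.2). If each coordinate is allowed its own bad event, the conclusion fails already at $\delta=2/n$ (Proposition 4.2).

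The stable algorithm that we construct depends on the distribution, and its loss function need not belong to the original loss class. Its stability holds for all samples and all test points.

The extensions of McDiarmid's inequality in [11, 22] multiply the measure of the bad set by a sum over the coordinates. Combes [7] avoids this factor by assuming the Lipschitz condition for all pairs of good points, at any distance. We derive such a condition from information about neighbors alone. Results on Lipschitz testing [5] count violated edges, of which a bad point can have $n$. The stable learners of [8, 21] are distribution-free and have small risk, but they do not reproduce the outputs of a given algorithm. Theorem 2.2 is a discrete relative of Lipschitz truncation for Sobolev functions [1], which has a dimension-free Gaussian version for exponents $p>1$ [2].

The proof uses two known ideas. One is Plünnecke's theorem on disjoint paths [18, 20]. A theorem of the same kind, due to Lehman and Ron [13], was used in [6] to bound vertex boundaries in monotonicity testing. The other is the uncrossing of paths by a quadratic cost, as in optimal transport [14]. We combine them to control paths of all lengths at once.

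## 2 Removing the Bad Set from McDiarmid's Inequality

Let $\Omega=\prod_{k=1}^n\Omega_k$ be a product of probability spaces, with Hamming distance $d$. Points at distance one are *neighbors*. A function is *$\gamma$-Lipschitz* if its values at any two neighbors differ by at most $\gamma$. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 2.1 (McDiarmid, [15])** *If $Y$ is $\gamma$-Lipschitz, then $\mathbb P(|Y-\mathbb EY|\ge t)\le 2\exp(-2t^2/(n\gamma^2))$ for all $t>0$.*

Our main result produces a function to which this theorem applies.

**Theorem 2.2** *Let $X$ be a bounded random variable on $\Omega$, let $\beta\ge0$, and let $g\ge 0$ be integrable. Suppose that for each $k$, if $\omega'$ is obtained from $\omega$ by redrawing the $k$-th coordinate, then almost surely*

$$|X(\omega)-X(\omega')|\le \beta+g(\omega)+g(\omega').\tag{1}$$

*Then for every positive $\gamma\ge4\beta$ there is a $\gamma$-Lipschitz random variable $Y$, with values in $[\inf X,\sup X]$, such that*

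$$\mathbb P(X\ne Y)\le \frac{96\,\mathbb Eg}{\gamma}.$$

*If the factors are identical and $X$ is symmetric, $Y$ can be taken symmetric. The functions $X$ and $g$ may also depend on an independent random parameter that is never redrawn. In that case $Y$ is jointly measurable and is $\gamma$-Lipschitz for every value of the parameter.*

For example, one may take $\beta=0$ and let $2g$ be an integrable bound on the local sensitivity $\sup_{\omega':d(\omega,\omega')=1}|X(\omega)-X(\omega')|$ of [17]. A bound on the mean local sensitivity thus becomes a bound on the global sensitivity.

**Corollary 2.1** *Let $0\le X\le M$, and suppose that $|X(\omega)-X(\omega')|\le\beta$ for all neighbors that both lie outside a set $B$ of measure $\delta$. For positive $\gamma\ge4\beta$ put $\eta=96M\delta/\gamma$. Then $X$ equals a $\gamma$-Lipschitz function with probability at least $1-\eta$, and*

$$\mathbb P\big(|X-\mathbb EX|\ge t+M\eta\big)\le 2\exp\Big(\frac{-2t^2}{n\gamma^2}\Big)+\eta .$$

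PROOF: Take $g=M1_B$. Then $|\mathbb EX-\mathbb EY|\le M\eta$, and Theorem 2.1 applies to $Y$. ∎

Kutin's inequality [11], as quoted in [19], has a term of order $n\delta/\beta$ in place of $\eta$. The corollary gives concentration whenever $\beta$ and $\delta$ are $o(n^{-1/2})$. Its first assertion remains useful for much larger $\beta$ and $\delta$, and this is what we need for learning.

We turn to the proof of Theorem 2.2. The following lemma is a form of Plünnecke's theorem [18]. We include a proof, following Ruzsa [20].

**Lemma 2.1** *Consider a directed graph on a finite abelian group in which*

$$x\to y\to w\quad\text{implies}\quad x\to x+w-y\to w.\tag{2}$$

*Suppose that $N$ walks of length $\ell\ge1$ have distinct starts and distinct ends. Then there are $N$ walks of length $\ell$, with the same set of starts and the same set of ends, no two of which are at the same vertex at the same time.*

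PROOF: Form a graph with layers $V_0,\dots,V_\ell$. The layer $V_0$ consists of the starts, $V_\ell$ consists of the ends, and every other layer is a copy of the group. Join consecutive layers by the given arcs.

Take a largest family of disjoint paths from $V_0$ to $V_\ell$. By Menger's theorem, a smallest set $K$ separating $V_0$ from $V_\ell$ consists of exactly one vertex from each of these paths. Choose such a $K$ with the least sum of layer indices.

Suppose that $K\cap V_t=\{v_1,\dots,v_r\}$ is nonempty for some $0<t<\ell$. Let $x_i$ and $y_i$ be the predecessor and successor of $v_i$ on its path. By the choice of $K$, the set obtained by replacing every $v_i$ with $x_i$ does not separate. A path avoiding this set must pass through some $v_i$, and it arrives there from a vertex $x_0\notin\{x_1,\dots,x_r\}$.

Each of $x_0,\dots,x_r$ can be reached from $V_0$ without meeting $K$, and each $y_j$ can reach $V_\ell$ without meeting $K$. So every two-step path from some $x_i$ to some $y_j$ has its midpoint among $v_1,\dots,v_r$.

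Let $e_0\ge1$ count the arcs from $x_0$ to the $v$'s, $e_1$ those from $x_1,\dots,x_r$ to the $v$'s, and $e_2$ those from the $v$'s to the $y$'s. By (2), the maps

$$(v_i\to y_j)\mapsto(x_i\to x_i+y_j-v_i),\qquad (x_j\to v_i)\mapsto(x_j+y_i-v_i\to y_i)$$

send arcs to arcs, and both are injective. The first gives $e_2\le e_1$. The second, in which $j=0$ is allowed, gives $e_0+e_1\le e_2$. This is a contradiction.

Therefore $K\subset V_0\cup V_\ell$. It contains an endpoint of each of the $N$ given walks, so $|K|\ge N$. ∎

**Proposition 2.1** *Let $\Omega=\mathbb Z_q^n$, suppose that (1) holds for all neighbors, and let $\gamma\ge4\beta$ be positive. If $Y$ minimizes $\sum_x|X(x)-Y(x)|$ among $\gamma$-Lipschitz functions, then*

$$\#\{X\ne Y\}\le\frac{48}{\gamma}\sum_x g(x).$$

PROOF: Draw an arc $x\to y$ when $x,y$ are neighbors and $Y(x)-Y(y)=\gamma$. This graph is acyclic. It also satisfies (2). Indeed, $x+w-y$ is a neighbor of both $x$ and $w$, and $Y(x)-Y(w)=2\gamma$ forces $Y$ to drop by $\gamma$ at both steps.

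*Step 1: paths.* The optimality conditions for $Y$ give nonnegative multipliers on the active constraints, which are the arcs. Regard these multipliers as a flow. Its net outflow is $1$ where $X>Y$, is $-1$ where $X<Y$, and lies in $[-1,1]$ elsewhere. By the integrality theorem for network flows, some integer flow has the same properties.

Let $A_+$ and $A_-$ be the sets where its net outflow is $1$ and $-1$. Then $X\ge Y$ on $A_+$, $X\le Y$ on $A_-$, and $\{X\ne Y\}\subset A_+\cup A_-$. The flow decomposes into $N=|A_+|=|A_-|$ paths, which use each point of $A_+$ once as a start and each point of $A_-$ once as an end. We will bound $N$.

*Step 2: uncrossing.* Among all such families of paths, choose one that minimizes the sum of the squared lengths. Apply Lemma 2.1 separately to the paths of each length. This preserves the lengths, so the family is still minimal.

Say that a path through $v$ has type $(a,b)$ at $v$ if it has $a$ arcs before $v$ and $b$ arcs after $v$. By Lemma 2.1, different paths through $v$ have different types. Moreover, two types cannot satisfy both $a<a'$ and $b<b'$, because exchanging the tails at $v$ would lower the sum of squares by $2(a'-a)(b'-b)$. The paths through $v$ can therefore be listed so that $a$ never decreases, $b$ never increases, and at least one of them changes at every step.

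*Step 3: congestion.* Let $p$ be a path of length $\ell_p$ from $x_p$ to $y_p$. Let $J_p$ be the middle half of the interval $[Y(y_p),Y(x_p)]$, so that $|J_p|=\gamma\ell_p/2$. We claim that for every vertex $v$ and every real $t$,

$$\sum_{p:\ v\in p,\ t\in J_p}\frac1{\ell_p}\le3.\tag{3}$$

For a path in this sum, of type $(a,b)$ and length $\ell$, put

$$u=\frac{Y(x_p)-t}{\gamma}=a+\frac{Y(v)-t}{\gamma},\qquad w=\frac{t-Y(y_p)}{\gamma}=b-\frac{Y(v)-t}{\gamma}.$$

Then $u+w=\ell$ and $u,w\ge\ell/4$. List the paths in the sum as in Step 2. For consecutive ones, $u'-u$ and $w-w'$ are nonnegative integers, not both zero. Hence

$$\frac{u'}{\ell'}-\frac u\ell=\frac{(u'-u)w+u(w-w')}{\ell\ell'}\ge\frac1{4\ell'}.$$

All the ratios $u/\ell$ lie in $[1/4,3/4]$. So the paths after the first contribute at most $2$ to (3), and the first contributes at most $1$.

*Step 4: counting.* Put $I_v=[X(v)-g(v),X(v)+g(v)]$. Along $p$, the function $X$ goes from at least $Y(x_p)$ to at most $Y(y_p)$. The segments between its consecutive values therefore cover $J_p$. By (1), the segment belonging to an arc $v\to v'$ has length at most $\beta$ outside $I_v\cup I_{v'}$. Thus

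$$\frac{\gamma\ell_p}2\le\beta\ell_p+\sum_{v\in p}|I_v\cap J_p|.$$

Divide by $\ell_p$, use $\beta\le\gamma/4$, and sum over $p$. By (3),

$$\frac{N\gamma}4\le\sum_v\int_{I_v}\ \sum_{p:\ v\in p,\ t\in J_p}\frac1{\ell_p}\,dt\le6\sum_v g(v).$$

Since $\#\{X\ne Y\}\le2N$, the proposition follows. ∎

PROOF OF THEOREM 2.2: We first find a large set on which $X$ is Lipschitz, and then extend $X$ from that set. If there is a parameter, it is included in every conditioning below and is otherwise held fixed.

*A random grid.* Draw independent points $\omega^1,\dots,\omega^q$ of $\Omega$, and write $\omega=\omega^1$. Associate with an index $j\in\{1,\dots,q\}^n$ the point $(\omega_1^{j_1},\dots,\omega_n^{j_n})$. Almost surely (1) holds for all neighboring indices.

Consider the sets of indices outside which $|X(j)-X(j')|\le\gamma d(j,j')$ for all pairs. Choose $E$ uniformly among the smallest such sets. The joint law of the grid and $E$ is invariant under relabeling each axis. With $\mathbf 1=(1,\dots,1)$, Proposition 2.1 therefore shows that

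$$h_q(\omega)=\mathbb P(\mathbf 1\in E\mid\omega)\quad\text{satisfies}\quad\mathbb Eh_q\le48\,\mathbb Eg/\gamma.$$

For $2\le i\le q$, the variables $\mathbb P(\mathbf 1\in E\mid\omega,\omega^i)-h_q(\omega)$ are projections of one indicator onto mutually orthogonal subspaces, and they have equal $L_2$ norms. By Bessel's inequality each norm is at most $(q-1)^{-1/2}$.

For $I\subset\{1,\dots,n\}$, let $j_I$ equal $2$ on $I$ and $1$ elsewhere, and let $\omega^I$ be the corresponding point. By invariance, $\mathbb P(j_I\in E\mid\omega,\omega^2)$ is within $(q-1)^{-1/2}$ of $h_q(\omega^I)$ in $L_2$. On the event

$$V_I=\{|X(\omega)-X(\omega^I)|>\gamma|I|\},$$

one of $\mathbf 1$ and $j_I$ lies in $E$. So for every event $F\subset V_I$ determined by $(\omega,\omega^2)$,

$$\mathbb E\big[(h_q(\omega)+h_q(\omega^I))1_F\big]\ge\mathbb P(F)-2(q-1)^{-1/2}.$$

Let $h\ge0$ be a weak $L_2$ limit of a subsequence of the $h_q$. Then $h(\omega)+h(\omega^I)\ge1$ almost surely on $V_I$. The set $G=\{h<1/2\}$ has $\mathbb P(G^c)\le96\,\mathbb Eg/\gamma$, and almost surely

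$$\omega,\omega^I\in G\quad\text{implies}\quad|X(\omega)-X(\omega^I)|\le\gamma|I|.\tag{4}$$

*Extension.* Let $X^*$ equal $X$ on $G$ and $\sup X$ elsewhere. Let $m_I$ be the essential infimum of $X^*$ over the coordinates in $I$, with $m_\emptyset=X^*$. Define

$$\bar m_I=\max_{J\supseteq I}m_J,\qquad Y=\min_I\big(\gamma|I|+\bar m_I\big).$$

By Fubini's theorem these functions are measurable and $\bar m_I=m_I$ almost everywhere. By (4), $Y=X$ almost everywhere on $G$. Also $\inf X\le Y\le\sup X$.

If $\omega,\omega'$ differ only in coordinate $k$, then for every $I$

$$Y(\omega')\le\gamma(|I|+1)+\bar m_{I\cup\{k\}}(\omega')=\gamma(|I|+1)+\bar m_{I\cup\{k\}}(\omega)\le\gamma+\gamma|I|+\bar m_I(\omega).$$

Thus $Y$ is $\gamma$-Lipschitz everywhere. In the symmetric case, average $h$ over permutations of the coordinates before defining $G$. ∎

## 3 Strong CV Stability and Uniform Stability

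We use the notation of [19]. The points of $S=(z_1,\dots,z_n)$ and the test point $z$ are drawn independently from $P$, and $S^{i,z}$ is $S$ with $z_i$ replaced by $z$. An *algorithm* is identified with its loss $f_S(z)\in[0,M]$, which is assumed measurable and symmetric in $S$. It is *uniformly $\gamma$-stable* if $S\mapsto f_S(z)$ is $\gamma$-Lipschitz for every $z$.

**Definition 3.1 ([19])** *An algorithm is $(\beta,\delta)$ strongly CV stable if*

$$\mathbb P\big(\forall i,\ |f_S(z)-f_{S^{i,z}}(z)|\le\beta\big)\ge1-\delta.$$

This is Definition 6.1 of [19], in the form in which the proofs there use it. It involves only one replacement point, namely the test point itself.

**Theorem 3.1** *Let $f$ be $(\beta,\delta)$ strongly CV stable under $P$, and let $\gamma\ge8\beta$ be positive. There is a uniformly $\gamma$-stable algorithm $\tilde f$, depending on $P$, such that*

$$\mathbb P\big(\tilde f_S(z)\ne f_S(z)\big)\le\frac{96M\delta}{\gamma},\qquad
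\mathbb P\big(|\tilde f_S(z_1)-f_S(z_1)|>\beta+\gamma\big)\le\delta+\frac{96M\delta}{\gamma}.$$

PROOF: Let $B$ be the set of pairs $(S,z)$ for which the event in Definition 3.1 fails. If $S$ and $S'$ differ only in coordinate $i$, then $S^{i,z}=(S')^{i,z}$. As in [12, 19], it follows that $|f_S(z)-f_{S'}(z)|\le2\beta$ unless $(S,z)$ or $(S',z)$ lies in $B$. Apply Theorem 2.2 with parameter $z$, with $2\beta$ in place of $\beta$, and with $g=M1_B$. This gives the first bound.

If $(S,z)\notin B$ and $\tilde f_S(z)=f_S(z)$, then $|\tilde f_{S^{1,z}}(z)-f_{S^{1,z}}(z)|\le\beta+\gamma$. The pair $(S^{1,z},z)$ has the same law as $(S,z_1)$, which gives the second bound. ∎

We now determine exactly which algorithms can be approximated in this way. We compare two algorithms on both test and training points:

$$D(f,\tilde f)=\mathbb E|f_S(z)-\tilde f_S(z)|+\mathbb E|f_S(z_1)-\tilde f_S(z_1)|.$$

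Their generalization gaps differ by at most $D(f,\tilde f)$ in $L_1$. Up to this error, the bounds for uniformly stable algorithms in [10, 16] therefore transfer from $\tilde f$ to $f$.

**Definition 3.2** *For an algorithm $f$ and a distribution $P$:*

- *$\mathrm{unif}(f)$ is the infimum of $\gamma+D(f,\tilde f)$ over all $\gamma$ and all uniformly $\gamma$-stable $\tilde f$;*
- *$\mathrm{cv}(f)=\mathbb E|f_S(z)-f_{S^{1,z}}(z)|$;*
- *$\mathrm{sens}(f)$ is the infimum of $\mathbb Eg(S,z)$ over all $g\ge0$ such that $|f_S(z)-f_{S'}(z)|\le g(S,z)+g(S',z)$ almost surely whenever $S'$ is obtained by redrawing one coordinate of $S$.*

**Theorem 3.2** *For every algorithm and every distribution,*

$$\max\{\mathrm{cv}(f),\mathrm{sens}(f)\}\le\mathrm{unif}(f)\le\mathrm{cv}(f)+40\sqrt{M\,\mathrm{sens}(f)}.$$

*In particular, for fixed $M$, $\mathrm{unif}(f)\to0$ as $n\to\infty$ if and only if $\mathrm{cv}(f)\to0$ and $\mathrm{sens}(f)\to0$.*

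PROOF: Let $\tilde f$ be uniformly $\gamma$-stable. The function $g=\gamma/2+|f-\tilde f|$ is admissible in the definition of $\mathrm{sens}(f)$. The triangle inequality gives $\mathrm{cv}(f)\le\gamma+D(f,\tilde f)$. This proves the lower bound.

The triangle inequality also gives

$$D(f,\tilde f)\le2\,\mathbb E|f_S(z)-\tilde f_S(z)|+\mathrm{cv}(f)+\gamma.$$

Taking $\tilde f$ from Theorem 2.2 with $\beta=0$, we get $\mathrm{unif}(f)\le\mathrm{cv}(f)+2\gamma+192M\,\mathrm{sens}(f)/\gamma$. Now optimize over $\gamma$. ∎

## 4 Lower Bounds

In this section $M=1$. Our first example is built from the majority example of [19]. Let $z=(x,y)$ be uniform on $\{1,\dots,k\}\times\{0,1\}$, where $k\le n$. At each $x$, predict the majority of the labels observed there, with ties going to $0$. Let $f$ be the 0–1 loss of this rule.

**Proposition 4.1** *This algorithm is $(0,C\sqrt{k/n})$ strongly CV stable. For $0<\gamma\le1/4$, every uniformly $\gamma$-stable $\tilde f$ satisfies*

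$$\mathbb P\big(\tilde f_S(z)\ne f_S(z)\big)\ge\mathbb E|\tilde f_S(z)-f_S(z)|\ge c\min\Big\{1,\frac{\sqrt{k/n}}{\gamma}\Big\}.$$

PROOF: Let $m$ be the number of sample points at $x$, and let $\sigma$ be the number of ones minus the number of zeros among their labels. One replacement can change the prediction only if $|\sigma|\le2$. This event has probability at most $C\,\mathbb E(m+1)^{-1/2}\le C\sqrt{k/n}$.

Now condition on everything except these $m$ labels. For $j>0$, the labelings with $\sigma=j$ can be matched with those with $\sigma=-j$ by changing $j$ labels, since the corresponding bipartite graph is regular. If $j\le1/(2\gamma)$, then across each matched pair $f$ changes by $1$ and $\tilde f$ by at most $1/2$. For $m\ge1$, the conditional expectation of $|\tilde f-f|$ is therefore at least

$$\tfrac12\,\mathbb P\big(0<\sigma\le1/(2\gamma)\mid m\big)\ge c\min\{1,1/(\gamma\sqrt m)\}.$$

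Finally, $1\le m\le4n/k$ with probability at least $1-1/e-1/4$. ∎

So the ratio $\delta/\gamma$ in Theorem 3.1 is sharp, as is the ratio $\mathbb Eg/\gamma$ in Theorem 2.2. In this example $\mathrm{cv}(f)$ and $\mathrm{sens}(f)$ are $O(\sqrt{k/n})$, while $\mathrm{unif}(f)\ge c(k/n)^{1/4}$. The square root in Theorem 3.2 is therefore needed.

Next, the quantifier in Definition 3.1 cannot be moved outside the probability.

**Proposition 4.2** *For $n\ge2$ there are a distribution and an algorithm with $\mathbb P(f_S\ne f_{S^{i,z}})\le2/n$ for each $i$, but with $\mathrm{unif}(f)\ge1/4$.*

PROOF: Let $P$ be uniform on $[0,1]$. Let $f_S$ be the constant $1$ if $S$ meets $[0,1/n]$, and the constant $0$ otherwise. Replacing $z_i$ by $z$ matters only if one of them lies in this interval.

Let $A_0$ and $A_1$ be the events that the interval contains no sample point and exactly one. Each has probability at least $1/4$. Draw $S$ conditioned on $A_1$, and redraw its exceptional point outside the interval. The result has the conditional law given $A_0$. Hence every $g$ admissible in Definition 3.2 satisfies

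$$1\le\mathbb E[g\mid A_0]+\mathbb E[g\mid A_1]\le4\,\mathbb Eg.$$

Now apply Theorem 3.2. ∎

A union bound and Theorem 3.1 show that separate bad events of measure $o(1/n)$ are harmless. The required rate is thus $o(1/n)$ with the quantifier outside, and $o(1)$ with the quantifier inside.

Finally, one $\tilde f$ cannot serve every distribution under which $f$ happens to be stable.

**Example** Let $k\ge9$ and $n\ge16k$. For a sample of bits, let $f_S$ be the constant $1$ if $S$ has at least $k$ ones, and $0$ otherwise. Let $P$ be the point mass at $0$, and let $Q$ give probability $2k/n$ to $1$. By Chernoff's bound, $f$ is $(0,e^{-k/4})$ strongly CV stable under both.

For $\gamma=1/(8k)$, Theorem 3.1 gives an error exponentially small in $k$ under each distribution separately. Suppose that a uniformly $\gamma$-stable $\tilde f$ has $L_1$ error at most $1/4$ under $P$. Then $\mathbb E_Q\tilde f_S(z)\le1/4+2k\gamma+2k/n\le5/8$, whereas $\mathbb E_Qf_S(z)>7/8$. Its error under $Q$ therefore exceeds $1/4$.

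## 5 Empirical Risk Minimization

Let $\mathcal F$ be a countable class of $\{0,1\}$-valued loss functions, listed in a fixed order. For a sample $T$ of any size, let $f_T$ be the first minimizer of $L_T(f)=\sum_{w\in T}f(w)$. For $|S|=m$, let

$$\rho_m=\mathbb E\big(f_S(z)-f_{S^{1,z}}(z)\big).$$

This is the expected generalization gap, and $\rho_m\to0$ is the CV-Pseudostability of [19]. We show that these numbers already control the quantities of Section 3.

**Theorem 5.1** *For this algorithm and $n\ge2$,*

$$\mathrm{cv}(f)=\rho_n,\qquad\mathrm{sens}(f)\le\rho_n+\sqrt{\rho_{n-1}\rho_{n+1}}.$$

*For every $\gamma>0$ there is a uniformly $\gamma$-stable $\tilde f$, depending on $P$, with*

$$\mathbb P\big(\tilde f_S(z)\ne f_S(z)\big)\le\frac{96}{\gamma}\big(\rho_n+\sqrt{\rho_{n-1}\rho_{n+1}}\big).$$

*In binary classification one can take $\tilde f_S(x,y)=|\tilde h_S(x)-y|$, where $\tilde h_S(x)\in[0,1]$ is $\gamma$-Lipschitz in $S$.*

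For a class of VC dimension $k$, the standard bound $\rho_m\le C\sqrt{k/m}$ makes the right side $O(\sqrt{k/n}/\gamma)$. This is sharp by Proposition 4.1.

The proof needs a local analogue of Daykin's inequality [9]. Call two $n$-element sets *adjacent* if they share $n-1$ elements.

**Lemma 5.1** *Let $\mathcal A,\mathcal B$ be disjoint finite families of $n$-element sets. Let $\mathcal T$ and $\mathcal U$ be the families of intersections and of unions of adjacent pairs in $\mathcal A\times\mathcal B$. If the adjacent pairs contain a matching of size $m$, then $|\mathcal T||\mathcal U|\ge m^2$.*

PROOF: Assume $m\ge1$. Consider the laws of adjacent pairs $(A,B)$ in which each component is uniform on its $m$ matched sets. Choose one with the largest entropy $H=H(A,B)$. Write $T=A\cap B$, $U=A\cup B$, $A=T\cup\{a\}$ and $B=T\cup\{b\}$.

Given $T$, the elements $a$ and $b$ are independent. Otherwise, redrawing them independently would increase $H$ while preserving adjacency and the marginals. They are independent given $U$ for the same reason. Therefore

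$$H=H(T)+H(a|T)+H(b|T)=H(U)+H(a|U)+H(b|U).$$

Using the two independences again,

$$H-\log m=H(a,b|A)\ge H(b|A,a)+H(a|A,b)=H(b|T)+H(a|U).$$

In the same way, $H-\log m\ge H(a|T)+H(b|U)$. Adding these two inequalities gives $H(T)+H(U)\ge2\log m$. ∎

PROOF OF THEOREM 5.1: Write $T+z$ for $T$ with $z$ appended. We claim that if $T'$ is $T$, or $T$ with one point added or removed, then

$$f_{T+z}(z)\le f_{T'}(z).\tag{5}$$

Otherwise $a=f_{T+z}$ and $b=f_{T'}$ satisfy $a(z)=1$ and $b(z)=0$. With $\Delta_T=L_T(b)-L_T(a)$,

$$0\le\Delta_{T+z}=\Delta_T-1\le\Delta_{T'}\le0.$$

So $a$ and $b$ are both minimizers for both samples. The fixed order then forces $a=b$, a contradiction.

Taking $T=(z_2,\dots,z_n)$ and $T'=S$ in (5) gives $\mathrm{cv}(f)=\rho_n$.

Let $K_m$ be the set of pairs $(T,z)$ with $|T|=m$, $f_T(z)=1$ and $f_{T+z}(z)=0$. By exchangeability,

$$\mathbb Ef_{T+z}(z)=\tfrac1m\mathbb EL_T(f_{T+z})\ge\tfrac1m\mathbb EL_T(f_T).$$

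Together with (5), this gives $\mathbb P(K_m)\le\rho_m$.

Draw $z,w_1,\dots,w_N$ independently, and regard subsets of $\{1,\dots,N\}$ as samples. Among the $n$-element subsets, let

$$\mathcal A=\{S:f_{S+z}(z)=1\},\qquad\mathcal B=\{S:f_S(z)=0\}.$$

These families are disjoint by (5). If $V$ is the intersection or the union of adjacent $S\in\mathcal A$ and $S'\in\mathcal B$, then (5) gives

$$f_V(z)\ge f_{S+z}(z)=1,\qquad f_{V+z}(z)\le f_{S'}(z)=0.$$

So $(V,z)$ lies in $K_{n-1}$ or $K_{n+1}$.

Choose $E$ uniformly among the smallest families that meet every adjacent pair in $\mathcal A\times\mathcal B$. By König's theorem, $|E|$ is the size of a largest matching. Lemma 5.1 and the Cauchy–Schwarz inequality yield

$$\mathbb E|E|\le\sqrt{\binom N{n-1}\rho_{n-1}\binom N{n+1}\rho_{n+1}}\le\binom Nn\sqrt{\rho_{n-1}\rho_{n+1}}.$$

We pass to the limit as in Theorem 2.2. Put $h_N=\mathbb P(\{1,\dots,n\}\in E\mid w_1,\dots,w_n,z)$. By Bessel's inequality, conditioning also on $w_{n+1}$ changes $h_N$ by at most $(N-n)^{-1/2}$ in $L_2$. A weak limit $h\ge0$ therefore has $\mathbb Eh\le\sqrt{\rho_{n-1}\rho_{n+1}}$. It also satisfies $h(S,z)+h(S',z)\ge1$ for almost all neighbors with $f_{S+z}(z)=1$ and $f_{S'}(z)=0$.

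If $f_S(z)=1$, then either $(S,z)\in K_n$ or $f_{S+z}(z)=1$. Hence $g=h+1_{K_n}$ is admissible in Definition 3.2. This bounds $\mathrm{sens}(f)$, and Theorem 2.2 provides $\tilde f$.

In binary classification, the prediction and the loss change by the same amount. Average $g$ over $y$ given $x$, and apply Theorem 2.2 to the prediction with parameter $x$. ∎

## 6 Obtaining Privacy without a Worst-Case Assumption

So far we have corrected the loss at one test point at a time. For randomized algorithms, Theorem 2.2 can also correct the whole output distribution.

In this section the data space and the output set $O$ are countable, and $p_S$ is the law of the output on the sample $S$. Recall that $q$ is $(\epsilon,\kappa)$-differentially private if $q_S(F)\le e^\epsilon q_{S'}(F)+\kappa$ for all neighbors $S,S'$ and all sets $F$.

**Theorem 6.1** *Let $0<\kappa\le\epsilon\le1$, and let $B$ be a set of samples of probability $\delta$. Suppose that*

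$$e^{-\epsilon}p_S(o)\le p_{S'}(o)\le e^\epsilon p_S(o)$$

*for every $S\notin B$, every neighbor $S'$ of $S$, and every $o\in O$. Then there is a $(24\epsilon,\kappa)$-differentially private algorithm $q$, depending on $P$ and with one extra output $\bot$, such that*

$$\mathbb E\,d_{TV}(p_S,q_S)\le\kappa+\frac{C\delta}{\epsilon\kappa^4}.$$

PROOF: Put $\gamma=4\epsilon$, $k=\lceil\gamma^{-1}\log(2/\kappa^2)\rceil$ and $W=(2k+1)\gamma$. Then $e^W\le C\kappa^{-4}$. For $o\in O$ and $t>0$, define

$$X_{o,t}(S)=\min\{W,\ \log_+(e^Wp_S(o)/t)\}.$$

This function satisfies (1) with $\beta=\epsilon$ and $g=X_{o,t}1_B$. Moreover, $\int_0^\infty X_{o,t}(S)\,dt\le e^Wp_S(o)$.

Apply Theorem 2.2 for each $o$, with the parameter $t$ uniform on each interval $(j,j+1]$ in turn. This gives $\gamma$-Lipschitz functions $Y_{o,t}$. Let $r_S(o)$ be the Lebesgue measure of $\{t:X_{o,t}(S)\ne Y_{o,t}(S)\}$, and let $R_S=\sum_or_S(o)$. Then

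$$\mathbb ER_S\le96e^W\delta/\gamma\le C\delta/(\epsilon\kappa^4).$$

Suppose that $d=d(S,T)\le2k$ and $e^{\gamma d}p_S(o)<t<p_T(o)$. Then $X_{o,t}(T)-X_{o,t}(S)>\gamma d$, so $X_{o,t}$ differs from $Y_{o,t}$ at $S$ or at $T$. Integrating over $t$, whenever $R_S$ and $R_T$ are finite,

$$p_T(o)-r_T(o)\le e^{\gamma d}\big(p_S(o)+r_S(o)\big).\tag{6}$$

We now extend and normalize, in the manner of [3]. Let $G=\{S:R_S\le1\}$ and

$$w_S(o)=\sup\big\{e^{-3\gamma d(S,T)}(p_T(o)-r_T(o))_+\ :\ T\in G,\ d(S,T)\le k\big\},$$

where an empty supremum is $0$.

Let $S,S'$ be neighbors. If the supremum is not empty, fix $T_0\in G$ within distance $k$ of $S$. Comparing with $T_0$ by (6) shows that $w_S(O)$ is finite. It also shows that the terms with $d(S,T)=k$ are at most $e^{-\gamma k}(p_{T_0}(o)+r_{T_0}(o))$, and these bounds sum over $o$ to at most $\kappa^2$. The terms with $d(S,T)<k$ are at most $e^{3\gamma}w_{S'}(o)$. Thus, in every case,

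$$w_S(F)\le e^{3\gamma}w_{S'}(F)+\kappa^2\qquad\text{for all }F\subset O.$$

Set $w_S(\bot)=\kappa$, $N_S=w_S(O)+\kappa$ and $q_S=w_S/N_S$. Since $1+\kappa\le e^{3\gamma}$, we have $N_{S'}\le e^{3\gamma}N_S$. Since also $N_S\ge\kappa$, it follows that $q_S(F)\le e^{6\gamma}q_{S'}(F)+\kappa$ for all $F\subset O\cup\{\bot\}$. This proves privacy.

For $S\in G$, the choice $T=S$ and inequality (6) give $|w_S(o)-p_S(o)|\le r_S(o)$. Hence $\|w_S-p_S\|_1$ and $|N_S-1|$ are both at most $R_S+\kappa$, and so $d_{TV}(p_S,q_S)\le R_S+\kappa$. Outside $G$ the last bound is trivial. Taking expectations finishes the proof. ∎

## 7 Remarks

The two themes of [19], bad sets in McDiarmid's inequality and strong CV stability, turn out to have a common explanation. For bounded functions, a bad set that covers all coordinates at once acts as an additional Lipschitz constant. This is why the threshold $n^{-1/2}$ for its measure coincides with McDiarmid's threshold for $\beta$. It is also why strong CV stability, with no condition on the rates, leads back to uniform stability.

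The results assert existence and give no efficient construction. We do not know whether a single $\tilde f$ can serve all distributions when Definition 3.1 holds for all of them with the same $\beta$ and $\delta$. The example in Section 4 does not decide this. We also make no claim that the power of $\kappa$ in Theorem 6.1 is optimal.
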